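# No Spurious Local Minima, Yet Doubly Exponential Time: The Worst Case of Gradient Flow in Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the restricted isometry property (RIP), factorized matrix sensing has no spurious local minima and only strict saddles, so saddle-avoiding algorithms solve it in polynomial time. We show that for plain gradient flow from a random start, the worst-case time is doubly exponential in the dimension. We construct symmetric and asymmetric $d\times d$ instances with constant rank, condition number 2 and arbitrarily small RIP constant, on which the flow needs time $\exp\exp(d^{1/4})$ and travels a path of length $\exp(d^{1/4})$. A single instance defeats every Gaussian initialization of standard or smaller scale. Conversely, time $\exp\exp(O(d))$, multiplied by the logarithm of the inverse scale, always suffices.

## 1 Introduction

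A popular explanation for the success of non-convex optimization is geometric. If every local minimum is global and every saddle point has a direction of negative curvature, local search has nowhere to get stuck. Ge, Jin and Zheng [1] established this picture for several low rank problems. Their model case is matrix sensing, whose symmetric form is

$$\min_{U\in\mathbb R^{d\times r}}\ f(U)=\tfrac14\,(UU^\top-M^\star):\mathcal H:(UU^\top-M^\star).\tag{1}$$

Here $M^\star\succeq0$ has rank $r$, and the quadratic form $\mathcal H$ nearly preserves the norm of low rank matrices.

The runtime guarantee in [1] covers algorithms that use noise or curvature to leave saddle points. One may hope that a random starting point is enough, because (1) is a small perturbation of matrix factorization. This is true when the RIP constant is $O(r^{-1/2})$ and the start is small [2]. The landscape, however, is benign already for a constant RIP. **How long can the unperturbed dynamics take on a landscape this good?**

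**Theorem 1 (informal).** *For any fixed small RIP constant and any fixed large rank, the worst-case time $T$ of randomly initialized gradient flow on well-conditioned matrix sensing satisfies $\log\log T=d^{\Theta(1)}$.*

The key observation is that negative curvature at every point of a path does not make the path unstable. The unstable directions can rotate, so that each component of a perturbation expands briefly and contracts for the rest of the time. RIP limits the distortion only in Frobenius norm. If many directions are unstable, it therefore allows us to rotate them one at a time.

The rotation is driven by a *clock*, a winding valley of exponential length inside the same objective. Each turn of the clock multiplies the elapsed time by a constant. Our upper bound shows that this is essentially the worst possible behavior.

**Corollary 2 (informal).** *No rank-independent RIP constant guarantees that gradient descent, for every sufficiently small step size $\mu$, converges from a random start in $\exp(\mathrm{poly}(d))/\mu$ iterations.*

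### 1.1 Related Works

Benign landscapes for matrix sensing were proved in [3, 4, 1]. Spurious local minima can appear at RIP constant $1/2$ [5]. Our instances lie deep inside the benign regime.

Gradient descent avoids strict saddles almost surely [6], and perturbed gradient descent escapes them quickly [7]. The closest published lower bound is by Du et al. [8]. They built a strict saddle function from splines on which gradient descent takes singly exponential time. Our use of geometrically growing waiting times comes from their work. On the positive side, [2, 9] prove logarithmic convergence time from small random initialization when the RIP constant is $O(r^{-1/2})$ and the condition number is bounded. Our result shows that guarantees of this form need an RIP constant that decays polynomially in the rank.

Stabilizing a linear system by rotation is classical [10], with fast skew-symmetric forcing. Our forcing must be slow and symmetric, and it uses a correction term analogous to transitionless driving [11]. The clock combines a complex version of Nesterov's Chebyshev–Rosenbrock valley (see [12]) with the standard device of repeated squaring. The upper bound combines the "thin stuck region" idea of [7] with the length bound of D'Acunto and Kurdyka [13].

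**Organization.** Section 2 fixes notation and Section 3 states the results. Section 4 gives the symmetric construction, and Section 5 extends it to asymmetric matrices. Section 6 proves the upper bound. The lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms. As in [1], $N:\mathcal H:N=\langle N,\mathcal H(N)\rangle$. We normalize $\sigma_r(M^\star)=1$ and put $\kappa=\sigma_1(M^\star)$.

The symbols $\lesssim$ and $\asymp$ hide absolute constants. The symbols $C$ and $O(\cdot)$ may depend on $r$ and $\kappa$. Terms $o(1)$ vanish as $d\to\infty$, uniformly in time and in the initialization scale.

### 2.2 Landscape and Gradient Flow

Sensing matrices $A_i$, with normalization absorbed, define $N:\mathcal H:N=\sum_i\langle A_i,N\rangle^2$. Every positive semidefinite (PSD) form arises in this way. The form satisfies *$(s,\epsilon)$-RIP* if $N:\mathcal H:N\in(1\pm\epsilon)\|N\|_F^2$ whenever $\operatorname{rank}N\le s$. For (1), only symmetric $N$ matter.

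The asymmetric objective of [1], for $U,V\in\mathbb R^{d\times r}$, is

$$f(U,V)=\tfrac12(UV^\top-M^\star):\mathcal H:(UV^\top-M^\star)+\tfrac18\|U^\top U-V^\top V\|_F^2.\tag{2}$$

*Gradient flow at scale $\alpha$* follows $-\nabla f$ from independent $\mathcal N(0,\alpha^2)$ entries. The standard scale is $\alpha=d^{-1/2}$. Let $M(t)$ denote $UU^\top$ or $UV^\top$, and define

$$T=\inf\{t:\|M(t)-M^\star\|\le1/2\}.$$

We use two published results.

**Fact A** ([1], Theorems 3 and 8). *Assume $(2r,1/20)$-RIP and let $\epsilon>0$. At every point, objective (1) or (2) has gradient norm at least $\epsilon$, or has a Hessian eigenvalue below a negative absolute constant, or is within $O(\epsilon)$ of a global minimum.*

**Fact B** ([13]). *A gradient trajectory of a quartic polynomial in $\ell$ variables that stays in a ball of radius $R$ has length at most $RK^\ell$, where $K$ is an absolute constant.* In particular, bounded trajectories converge.

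## 3 Matrix Sensing and Our Results

**Theorem 3.** *There is an absolute constant $C_1$ such that the following holds for each of (1) and (2), every $r\ge C_1$ and every $d\ge d_0(r)$. There is an instance of rank $r$ with $\kappa=2$ and $(2r,C_1r^{-1/18})$-RIP such that, for every $\alpha\in(0,d^{-1/2}]$, with probability at least $0.99$:*

1. *$\|M(t)-M^\star\|\ge0.9$ for all $t\le\exp\exp(d^{1/4})$;*
2. *the trajectory has length at least $\exp(d^{1/4})$ before time $T$.*

For large $r$ these instances satisfy Fact A. Their strict saddle parameters, and their smoothness on bounded sets, do not depend on $d$. A third exponential is impossible.

**Theorem 4.** *For every instance of (1) or (2) with $(2r,1/20)$-RIP and every $\alpha\in(0,d^{-1/2}]$, with probability at least $0.99$,*

$$T\le\exp\exp(Cd)\cdot\log(2/\alpha).$$

Euler's method converges uniformly on bounded time intervals and bounded sets of starting points. Theorem 3 therefore gives the formal version of Corollary 2.

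**Corollary 5.** *Fix an instance and a scale as in Theorem 3. For every sufficiently small step size $\mu$, with probability at least $0.98$, gradient descent needs $\exp\exp(d^{1/4})/\mu$ iterations to reach error $1/2$.*

The threshold on $\mu$ depends on $d$ and $\alpha$. We make no claim for a step size fixed in advance.

## 4 Construction for Symmetric Problems

The construction has three steps:

1. Build a clock that keeps turning for a doubly exponential time.
2. Show that a turning clock can keep part of $M^\star$ from being learned.
3. Realize both in one RIP instance, and show that a random start leads to the clock.

Throughout, $r$ is large and

$$\delta=1/\lfloor r^{1/18}\rfloor,\qquad\Lambda=\delta^4,\qquad k=\delta^{-16},\qquad k_0=r-k.$$

Thus $r\asymp\delta^{-18}$ and $k/k_0\asymp\delta^2$.

### 4.1 The Clock

Consider a product of unit spheres with points $p=(p_j)$ and metric $\sum_jn_j\|dp_j\|^2$, where the *multiplicities* $n_j\ge2$ are integers. Call a potential *admissible* if it is a polynomial of degree at most two in the entries of the matrices $p_jp_j^\top$.

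One clock consists of a sphere and two circles. The first circle is the *pointer*, with angle $\theta$ and multiplicity $n$. The other two factors have multiplicity 2.

**Lemma 6.** *There are absolute constants $c_1,c_2>0$ with the following property. Fix $n\ge2$, $\eta\in(0,0.01]$ and a power of two $\omega\ge1$. For all large $m$ there is a clock of dimension $O(m)$, with a point $p^0$ at which $\theta\in2\pi\mathbb Z$, and an admissible potential $\Psi_m$ whose coefficients have absolute sum at most $e^{-m}$.*

*On every gradient trajectory that starts within $\eta$ of $p^0$, the angle $\theta(t)$ stays within $2\eta$ of a nonincreasing function $\vartheta(t)$ with*

$$t|\dot\vartheta|\le c_2\omega\ \text{ for all }t,\qquad t|\dot\vartheta|\ge c_1\omega\ \text{ for }e^{3m^2}\le t\le\exp(1.9^m).$$

A large clock starts late, so we run four independent clocks, of sizes

$$m_4=\lceil2d^{1/4}\rceil,\qquad m_{i-1}=\lceil10\log m_i\rceil.$$

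Their active intervals overlap. Since $m_1\asymp\log\log\log d$, together they cover $[t_0,t_{\max}]$, where

$$t_0=\sqrt{\log d},\qquad t_{\max}=\exp(1.9^{m_4})\ge\exp\exp(d^{1/4}).$$

From now on $p$ and $p^0$ refer to the product of the four clocks, and $\Psi=\sum_i\Psi_{m_i}$. If the flow of $\Psi$ starts within $\eta$ of $p^0$, the total angle $\Theta=\theta_1+\dots+\theta_4$ satisfies

$$|\Theta-\vartheta|\le8\eta\quad\text{for a monotone }\vartheta\text{ with}\quad c_1\omega\le t|\dot\vartheta|\le4c_2\omega\tag{3}$$

on $[t_0,t_{\max}]$. The output of the clocks is $x=\frac18\sin^2\Theta$.

### 4.2 The Stabilizer

Put $L=\lceil200c_2/(c_1\Lambda)\rceil$, and let $E$ be a rank $k$ orthogonal projection on $\mathbb R^{kL}$. This is the part of $M^\star$ that will stay unlearned. Solutions of $\dot\xi=E\xi$ grow at rate 1. A perturbation much smaller than $\|E\|_F=\sqrt k$ can remove almost all of this growth.

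**Lemma 7.** *There are symmetric matrix polynomials $\Phi(x),\Omega(x)$ and smooth orthogonal matrices $O(x)$ such that, for $x\in[0,1]$:*

1. *$\|\Phi-E\|_F\le2$;*
2. *$O^\top\Phi O=\operatorname{diag}(\lambda_i)$, with $\lambda_i\ge0$ and $\frac1\pi\int_0^\pi\lambda_i(\frac18\sin^2\theta)\,d\theta\le3/L$;*
3. *$O^\top\Omega O-O^\top O'$ is upper triangular.*

Property 3 is exact, so the stabilizer works however slowly the clock turns.

**Lemma 8.** *There is $\eta\in(0,0.01]$, depending only on $r$, with the following property. Suppose $|\dot\Theta|\le1$ and (3) holds on a time interval. For $s\le t$ in this interval, the propagator from $s$ to $t$ of $\dot\xi=(\Phi(x)+\dot x\,\Omega(x))\xi$ has norm at most*

$$C\exp\big(\Lambda(t-s)/4+Ct/\omega\big).$$

### 4.3 The Instance

**Lifting.** Let $v(p)=\bigotimes_jp_j^{\otimes n_j}\in\mathbb R^{\bar d}$, where $\bar d=d^{1/2+o(1)}$. This unit vector induces the metric of Section 4.1.

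Let $R(p)$ be a polynomial of degree at most $n_j$ in each $p_jp_j^\top$. Assigning a separate tensor factor to each variable of a monomial gives a symmetric matrix $\hat R$ with $v^\top\hat Rv=R$. We call it a *lift*. Its norm is at most the absolute sum of the coefficients of $R$, so $\|\hat\Psi\|=o(1)$.

Homogenize $\Psi$ using $\operatorname{tr}(p_jp_j^\top)=1$, and diagonalize the resulting quadratic form. This gives

$$\Psi=\sum_l\epsilon_l(v^\top C_lv)^2,\qquad\epsilon_l=\pm1,\qquad\sum_l\|C_l\|^2=o(1).$$

Each $C_l$ is a sum of operators on single tensor factors, averaged over the copies of each sphere. Hence $C_lv$ is a multiple of $v$ plus a vector tangent to $\{v(p)\}$.

**Reading the clock.** Let $w_i\in\mathbb R^2$ be the pointers. Then $x=\langle\mathbf g,w_1\otimes\dots\otimes w_4\rangle^2$ for the unit vector $\mathbf g=8^{-1/2}\operatorname{Im}(1,\mathrm i)^{\otimes4}$. Let $\mathsf N$ be the sum of the $n$ commuting projections $\mathbf g\mathbf g^\top$, one on each copy of the four pointers. Its spectral distribution in the vector $v$ is $\mathrm{Binomial}(n,x)$.

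Expand $\Phi(x)=\sum_j\binom njx^j(1-x)^{n-j}\Phi_j$. The coefficients of $x^l$ in this basis are $\binom jl/\binom nl$, so $\Phi_j-\Phi(j/n)\to0$ uniformly as $n\to\infty$. Fix $n\ge\deg\Omega+3$ such that all $\|\Phi_j-E\|_F\le3$.

Let $\{E_a\}$ be an orthonormal basis of the symmetric $kL\times kL$ matrices. Define $B'_a$ as $\langle E_a,\Phi_{\mathsf N}-E\rangle$, a function of $\mathsf N$, plus a lift of $-\langle\nabla x,\nabla\Psi\rangle\langle E_a,\Omega(x)\rangle$. This lift has norm $o(1)$. Put

$$h=\Lambda I-4\hat\Psi,\qquad\nu=\Lambda h+\frac1k\sum_a\langle E,E_a\rangle B'_a,\qquad B_a=\frac{B'_a-\operatorname{tr}(E_a)\,\nu}{\Lambda k}.$$

These definitions give $\sum_a\langle E,E_a\rangle B_a=-h$ and

$$E+\Lambda k\sum_a(v^\top B_av)E_a=\Phi(x)-\langle\nabla x,\nabla\Psi\rangle\,\Omega(x)-(v^\top\nu v)I.\tag{4}$$

**Starting the clock.** Let $v_0=v(p^0)$. Obtain $v_*$ from $v_0$ by replacing one non-pointer factor $p_j\otimes p_j$ with a unit antisymmetric tensor. Then $v_*$ is orthogonal to every $v(p)$, and $\mathsf Nv_0=\mathsf Nv_*=0$. Put

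$$J=\beta(v_0v_*^\top+v_*v_0^\top),$$

with $\beta=2-\Lambda+o(1)$ chosen so that the top eigenvalue of $h+J$ is exactly 2.

**The measurements.** Split the rows of $U$ into blocks $X,Y,Z,D$. The first three have sizes $kL$, $\bar dk$ and $k_0$, and $D$ pads the dimension to $d$. Matrices on $\mathbb R^{\bar d}$ act on the $Y$ block by tensoring with $I_k$. Set

$$M^\star=E\oplus0\oplus2I_{k_0}\oplus0.$$

For symmetric $N$, let $N_Y,N_Z$ be its diagonal blocks, and let $\mathcal B(N)=\sum_a\langle B_a,N_Y\rangle E_a$, placed in the $X$ block. Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}\{v(p)v(p)^\top\otimes I_k\}$. Define

$$\begin{aligned}N:\mathcal H:N={}&\|N-\mathcal B(N)\|_F^2-k\sum_a\operatorname{tr}\big((B_aN_Y)^2\big)+\delta\|\Pi N_Y\|_F^2\\&+\frac{\operatorname{tr}(N_Z)\langle J,N_Y\rangle}{k_0}+\frac4\Lambda\Big[\sum_l\epsilon_l\operatorname{tr}\big((C_lN_Y)^2\big)-2\operatorname{tr}(\hat\Psi N_Y^2)\Big].\end{aligned}\tag{5}$$

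The first term feeds the clock into the $X$ block, and the second cancels the reaction on the clock. The third holds $Y$ near the lifted clock. The last two start it and drive it.

**Lemma 9.** *For large $d$, the form (5) is PSD and satisfies RIP of order $4r$ with constant $\lesssim\delta$. Also $\|\nu\|\le\Lambda/4$.*

The clock runs on the manifold

$$\mathcal M=\{(0,\ v(p)\otimes Q,\ Z,\ 0):\ QQ^\top=\Lambda I_k,\ ZZ^\top=2I,\ QZ^\top=0\}.$$

Let $\varrho$ be the distance from $(0,Y,Z,D)$ to $\mathcal M$, and put $c=\delta\Lambda/32$.

**Lemma 10 (Main).** *Suppose $d$ is large and $e:=\varrho+\|X\|_F\le1/C$. The clock state extends locally to a $C$-Lipschitz function $p(U)$, and along gradient flow*

$$\dot\varrho\le-2c\varrho+C\|X\|_F^2,\qquad\dot p=-\nabla\Psi(p)+O(e),$$

$$\dot X=\big(\Phi(x)+\dot x\,\Omega(x)-(v^\top\nu v)I+O(e)\big)X-XU^\top U.$$

**Lemma 11.** *Fix $\varepsilon>0$. For large $d$ and every $\alpha\le d^{-1/2}$, with probability at least $0.99$, the flow comes within $\varepsilon$ of a point of $\mathcal M$ with $p=p^0$. Until then, $\|X\|_F\le d^{-1/5}$.*

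### 4.4 Proof of Theorem 3 for Objective (1)

Take $\eta$ from Lemma 8, and choose $\omega$ so that $C/\omega\le c/2$ in that lemma. Then choose $\varepsilon$ small, and finally $d$ large. Lemma 9 gives the RIP constant.

Restart time at the moment supplied by Lemma 11. Let $t^*\le t_{\max}$ be maximal such that $\|X\|_F\le\varepsilon e^{-ct}$ on $[0,t^*]$. By Lemma 10, $\varrho\le2\varepsilon e^{-ct}$ on this interval. In particular, $U^\top U\succeq\frac34\Lambda I$. For $t\le t_0$ we have $\|X\|_F\le d^{-1/5}e^{Ct_0}\le d^{-1/6}$, so $t^*>t_0$.

Let $\bar p$ be the exact gradient trajectory of $\Psi$ with $\bar p(t^*)=p(t^*)$. The field $\nabla\Psi$ is $o(1)$-Lipschitz, and the error in the equation for $p$ is $O(\varepsilon e^{-ct})$. Grönwall's inequality, applied backward in time, gives $\|p-\bar p\|\le C\varepsilon e^{-ct}$. For small $\varepsilon$, we can therefore apply Lemma 6 to $\bar p$ with tolerance $\eta/2$. It follows that the actual angle $\Theta$ satisfies (3) on $[t_0,t^*]$.

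In the equation for $X$, left and right multiplication commute. Right multiplication contracts at rate at least $3\Lambda/4$, and the scalar term costs at most $\Lambda/4$. By Lemma 8, the propagator without the $O(e)$ term has norm at most $Ce^{-\Lambda(t-s)/4+ct/2}$. Duhamel's formula gives, for $t\in[t_0,t^*]$,

$$\begin{aligned}\|X(t)\|_F&\le Cd^{-1/6}e^{-\Lambda(t-t_0)/4+ct/2}+C\varepsilon^2\int_{t_0}^te^{-\Lambda(t-s)/4+ct/2-2cs}\,ds\\&\le(o(1)+C\varepsilon^2)e^{-ct}.\end{aligned}$$

This is strictly below $\varepsilon e^{-ct}$, so $t^*=t_{\max}$. At all times up to then, including those before the restart,

$$\|UU^\top-M^\star\|\ge\|XX^\top-E\|\ge0.9.$$

By (3), $\Theta$ moves by at least $c_1\omega\log(t_{\max}/t_0)-1$. Since $p(U)$ is Lipschitz, the trajectory has length at least $1.9^{m_4}/C\ge\exp(d^{1/4})$. ∎

## 5 Extension to Asymmetric Matrices

Keep $M^\star$, and extend (5) to all matrices by letting $\mathcal H$ be the identity on skew-symmetric ones. The symmetric part of a rank $2r$ matrix has rank at most $4r$, so Lemma 9 gives the required RIP.

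Put $U_\pm=(U\pm V)/2$. Gradient flow for (2) becomes

$$\dot U_\pm=\pm\tilde GU_\pm-U_\pm(U_+^\top U_++U_-^\top U_-),$$

$$\tilde G=M^\star-(\mathcal H-I)(U_+U_+^\top-U_-U_-^\top-M^\star).$$

When $U_-=0$, this is the symmetric flow. The proof of Theorem 3 needs two additions.

*In Lemma 10*, count $U_-$ as part of $\varrho$. The objective is even in $U_-$, so on $\mathcal M$ its Hessian has no cross terms between $U_+$ and $U_-$. There $\tilde G$ is block diagonal:

- its $X$ block is (4), which is $\succeq-\frac\Lambda2I$ because $\Phi\succeq0$;
- its $Y$ block is PSD, since it differs from $\Lambda I$ by $\lesssim\delta^4\Lambda$, by (9) below;
- its other blocks are $2I$ and $0$.

Since $U_+^\top U_+\succeq\Lambda I$, the new directions contract at rate at least $\Lambda/2$.

*In Lemma 11*, stack $U_+$ and $U_-$ and use the generator $\tilde G\oplus(-\tilde G)$ in Appendix A.4. At the origin, $-\tilde G$ has only $k$ positive eigenvalues, each at most $2-\Lambda$. This adds $O(e^{-\Lambda t})$ to the linear solution in Step 2, which is $o(1)$ at time $t_1$. The rest of that proof is unchanged, with $U_-=0$ in the good states.

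Section 4.4 now applies to the $X$ rows of $U_+$. The symmetric part of the $X$ block of $M^\star-UV^\top$ is $\succeq E-X_+X_+^\top$, so the error stays at least $0.9$. ∎

## 6 Runtime Upper Bound

**Proof of Theorem 4.** Let $\ell\le2dr$ be the number of variables, and write $U$ for all of them. With probability at least $0.995$ the initial norm is at most $C$. We work on this event. RIP makes $f$ coercive, so the trajectory stays in a ball of radius $C$. There the first three derivatives of $f$ are bounded by $C$.

By Fact A, there is $\gamma\ge1/C$ such that every point of this ball with error above $1/2$ has $\|\nabla f\|_F\ge\gamma$ or $\lambda_{\min}(\nabla^2f)\le-\gamma$.

Let $\rho=1/(C_2d)$, where $C_2=C_2(r,\kappa)$ is large. Call such a point *$s$-stuck* if its trajectory stays within $\rho$ of it for time $s\ge1$. A stuck point cannot have gradient norm $\gamma$ or more, so it has negative curvature.

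*Stuck points have small volume.* Cover them by $(Cd)^\ell$ balls of radius $\rho$ centered at stuck points. Fix one ball, and let $H=-\nabla^2f$ at its center. Some subinterval of $[\gamma/2,\gamma]$ of length $\gamma/(2\ell+2)$ has no eigenvalue of $H$ in its interior. Split vectors as $\xi^++\xi^-$, above and below this gap.

The difference of two stuck trajectories from this ball satisfies $\dot\xi=(H+O(\rho))\xi$. For large $C_2$, the cone $\|\xi^-\|\le\|\xi^+\|$ is invariant, and in it $\|\xi^+\|$ grows at rate at least $\gamma/4$. So on any line parallel to a top eigenvector of $H$, the stuck points of the ball have diameter at most $4\rho e^{-\gamma s/4}$. The total volume of $s$-stuck points is thus at most $(Cd)^\ell e^{-\gamma s/4}$.

*The trajectory keeps moving.* By Liouville's formula, the density of $U(t)$ is at most $\alpha^{-\ell}e^{C\ell t}$. Put $\tau_j=(C_3d)^j\log(2/\alpha)$. Since $\log d\le2\tau_0$, the probability that $U(\tau_j)$ is $(\tau_{j+1}-\tau_j)$-stuck is at most

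$$\exp\big(C\ell\tau_j-\gamma(C_3d-1)\tau_j/4\big).$$

For large $C_3=C_3(r,\kappa)$ these probabilities sum to at most $0.005$. Outside these events, each interval $[\tau_j,\tau_{j+1}]$ with $\tau_j<T$ contributes length at least $\rho$. By Fact B there are at most $e^{Cd}$ such intervals. ∎

## 7 Conclusions

A landscape with no spurious minima and uniformly strict saddles can delay gradient flow for a doubly exponential time. This happens even for well-conditioned matrix sensing of constant rank. The saddle-avoiding hypothesis in the runtime result of [1] therefore cannot be dropped in favor of random initialization alone.

The construction is a worst case. It uses order $d^2$ designed measurements and exact cancellations, and $d_0(r)$ is very large. Three questions remain. The exponent of $d$ in $\log\log T$ lies between $1/4$ and $1$. For small initialization, the RIP constant that guarantees fast convergence lies between orders $r^{-1/2}$ and $r^{-1/18}$. Finally, we do not know whether a doubly exponential bound holds for a step size fixed in advance.

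## A Proofs for Symmetric Problems

### A.1 The Clock

**Proof of Lemma 6.** In this proof $o(1)$ refers to $m\to\infty$, and $P$ denotes quantities bounded by a polynomial in $m$.

*The valley.* Let $m'=m+\log_2\omega$ and $\theta_0=2^{m'-3}\pi$. For $-1\le\theta\le\theta_0+1$ put

$$z_j=\exp(\mathrm i\,2^{1-j}\theta)\quad(0\le j\le m'),\qquad s_j=(\sqrt2\operatorname{Im}z_{m'})^{2^{m-j}}\quad(0\le j\le m).$$

View $y=(1,z,s)$ as a real vector. Let $u(\theta)=y/\|y\|$ and $\Gamma(\theta)=(u(\theta),\theta)$, with the pointer angle lifted to $\mathbb R$. The first three derivatives of $z_j$ and $s_j$ are $O(2^{-j})$, and $\|y\|^2\ge m$. So $\Gamma$ is a graph with bounded derivatives, and $\|\Gamma'\|^2=n+o(1)$.

Let $\varsigma(u)$ be the coordinate of $u$ in the position of $s_0$, and let $W(\theta)=\varsigma(u(\theta))^2$. Then $W(\theta_0)\ge1/P$. With $a=2^{1-m'}$, differentiation gives $W'/W=(1-O(1/m))\,2^{m+1}a\cot(a\theta)$, where the correction is nonnegative. Hence

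$$2^m/\theta\le W'/W\le2^{m+1}/\theta\qquad(0<\theta\le\theta_0+1).\tag{6}$$

Write a general point of the sphere as $u=u_0(1,z,s)$. Let $F(u,\theta)$ have the components

$$u_0^2(|z_{m'}|^2-1),\qquad u_0^2(z_{j-1}-z_j^2),\qquad u_0(z_0-e^{2\mathrm i\theta}),$$

$$u_0(s_m-\sqrt2\operatorname{Im}z_{m'}),\qquad u_0^2(s_{j-1}-s_j^2).$$

Expanding the squares shows that $\|F\|^2$ is admissible, and it vanishes on $\Gamma$. The linearized equations determine all coordinates successively from $\arg z_{m'}$. Each step multiplies errors by a bounded factor. So the Hessian of $\|F\|^2$ normal to $\Gamma$ is at least some $g=e^{-\Theta(m)}$.

Let $\varphi$ be the angle on the second circle, $\psi$ the angle between $u$ and $u(\theta_0)$, and $R=\sin^2\psi+\sin^2\theta$. With $\mu=e^{-m^2}$, define

$$\Psi_m=\mu\sin^2\varphi\,(m^{-3}+R)+\mu^2\big(\|F\|^2+g^3\varsigma^2\big),\qquad p^0=(u(\theta_0),\theta_0,\pi/4).$$

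The first term moves the state very close to $\Gamma$ and then switches itself off.

*Entering the valley.* In the time variable $\mu t$,

$$(\log\tan\varphi)^{\cdot}=-(m^{-3}+R),\qquad(\tan\psi)^{\cdot}\le-\sin^2\varphi\,\tan\psi+P\mu,$$

$$|\tan\theta|^{\cdot}\le-\tfrac2n\sin^2\varphi\,|\tan\theta|+P\mu.$$

While $\sin^2\varphi\ge0.1$ and $\mu t\le m^3$, the last two inequalities give $\int R\le10\eta^2+o(1)$. The first equation then keeps $\sin^2\varphi>0.1$ until $\mu t=m^3$. Consequently, at $\mu t=m^6$ the point $(u,\theta)$ is within $e^{-m^2/2}$ of $\Gamma(\theta_0)$. Until then, $|\theta-\theta_0|\le\eta+o(1)$.

From this moment use the time $\tau=\mu(\mu t-m^6)$. By the equation for $\varphi$, the remaining force from the first term is at most $e^{-m^3-\tau}$.

*Following the valley.* Let $\Gamma(\vartheta)$ be the nearest point of the curve, at distance $\rho$. We claim that for all $\tau\ge0$,

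$$\rho\le16g^2\sqrt{W(\vartheta)},\qquad W(\vartheta)\ge e^{-\tau}W(\theta_0)/2.\tag{7}$$

Both hold strictly at $\tau=0$. While they hold, the remaining force is at most $g^4W$, and

$$\dot\rho\le-\tfrac g2\rho+3g^3\sqrt W.$$

The Hessian of $\|F\|^2$ annihilates $\Gamma'$, so this term contributes at most $P\rho^2$ to $\dot\vartheta$. The term $g^3\varsigma^2$ contributes $-g^3W'/\|\Gamma'\|^2$, with error at most $Pg^3\rho\,(\sqrt W+(\sqrt W)')$. By (6), $W\le\omega W'$. Thus all errors total at most $Pg^4W'$, and

$$\dot\vartheta=-(1+o(1))\,g^3W'(\vartheta)/n.\tag{8}$$

So $\vartheta$ decreases and stays positive. Also $|(\log W)^{\cdot}|\le Pg^3$, because $W'^2/W=4((\sqrt W)')^2$ is bounded. This preserves the second inequality of (7). At equality in the first we have $\dot\rho\le-5g^3\sqrt W$, while its right side decreases at rate at most $Pg^5\sqrt W$. This proves the claim.

*Timing.* By (8) and (6),

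$$\tau|\dot\vartheta|\asymp\int_\vartheta^{\vartheta(0)}\frac{W'(\vartheta)}{W'(\theta)}\,d\theta\asymp\min\{\vartheta(0)-\vartheta,\ 2^{-m}\vartheta\},$$

since the integrand lies between $\frac12(\vartheta/\theta)^{2^{m+1}}$ and $2(\vartheta/\theta)^{2^m-1}$. As $\theta_0\asymp2^m\omega$, this quantity is always $\lesssim\omega$. It is $\asymp\omega$ while $\theta_0/2\le\vartheta\le\theta_0-\omega$. That range is entered by $\tau=Pg^{-3}$, hence by $t=e^{3m^2}$. By (6), it is not left before $\tau=\exp(\Omega(2^m))$.

Finally, extend $\vartheta$ as a constant to earlier times, and note that $t|d\vartheta/dt|=(\tau+\mu m^6)|d\vartheta/d\tau|$. ∎

### A.2 The Stabilizer

**Proof of Lemma 7.** First work in $\mathbb R^L$, with basis $e_0,\dots,e_{L-1}$. For a large number $R$ and real $s\ne0$, define

$$y(s)=se_0+\sum_{i\ge1}R^{-2i}e_i,\qquad F_j(s)=\operatorname{span}(y(s),e_1,\dots,e_{j-1}),\qquad F_0=0.$$

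Let $P_j(s)$ project onto the line $F_j\cap F_{j-1}^\perp$, for $1\le j\le L$. At $s_j=R^{1-2j}$, as $R\to\infty$,

$$F_j\to\operatorname{span}(e_0,\dots,e_{j-1}),\qquad F_{j-1}\to\operatorname{span}(e_1,\dots,e_{j-1}).$$

Hence $P_j(s_j)\to e_0e_0^\top$.

Call a matrix function $A(s)$ *compatible* if $\partial_s-A$ maps sections of each $F_j$ to sections of $F_j$. Equivalently, $P_iAP_j=P_iP_j'P_j$ for $i>j$. This condition is affine in $A$, and it is property 3 for the Gram–Schmidt frame. Two symmetric compatible functions are

$$A_1=e_0e_0^\top/s,\qquad A_2=\sum_{i>j}(P_iP_j'P_j+P_jP_j'P_i).$$

For $A_1$, this follows from $A_1y=y'$ and $A_1e_i=0$ for $i\ge1$.

The $P_j$ are rational and bounded, so they have no real poles. Let $q$ be a common denominator of the $P_j$ and $A_2$, with no real zeros and $q(0)=1$. Then $A=qA_2+(1-q)A_1$ is a compatible symmetric *polynomial*.

Now take $k$ copies, with $E=\bigoplus_be_0e_0^\top$. Equip $[0,1]$ with the law of $\frac18\sin^2\theta$ for uniform $\theta$, which has no atoms. For each copy $b$, divide $[0,1]$ into $L$ intervals of measure below $2/L$. Use different division points for different copies. Choose a continuous $s^{(b)}(x)>0$ that equals $s_j$ on the $j$-th interval, except in short transition zones around the division points. Make all zones disjoint, with total measure below $1/(2L)$. Put

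$$\Phi=\bigoplus_b\sum_j\lambda_{bj}P_j(s^{(b)}),\qquad\lambda_{bj}=e_0^\top P_j(s^{(b)})e_0.$$

Each block is an orthogonal projection of $e_0e_0^\top$ in the Frobenius inner product, so it is within 1 of $e_0e_0^\top$. Outside its transition zones, it tends to $e_0e_0^\top$ as $R\to\infty$. At most one copy is in transition at each $x$. For large $R$, therefore, $\|\Phi-E\|_F<2$ and every $\lambda_{bj}$ has mean below $3/L$.

These strict inequalities survive uniform approximation. Replace each $s^{(b)}$ by a positive polynomial, and each $\lambda_{bj}$ by $q(s^{(b)})$ times a positive polynomial. Then $\Phi$ is a polynomial. Take $\Omega=\bigoplus_b(s^{(b)})'A(s^{(b)})$, and let $O$ consist of the Gram–Schmidt frames. ∎

**Proof of Lemma 8.** The function $\bar\lambda(\theta)=\lambda_i(\frac18\sin^2\theta)$ is nonnegative, Lipschitz and periodic, with mean at most $3/L$. After its mean is subtracted, it has a bounded primitive. By (3) and integration by parts,

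$$\begin{aligned}\int_s^t\bar\lambda(\Theta)\,d\tau&\le C\eta(t-s)+\frac1{c_1\omega}\int_s^t\tau\,\bar\lambda(\vartheta)|\dot\vartheta|\,d\tau\\&\le\Big(C\eta+\frac{12c_2}{c_1L}\Big)(t-s)+\frac{Ct}\omega.\end{aligned}$$

For small $\eta$ the coefficient of $t-s$ is at most $\Lambda/8$.

In the frame $O(x)$ the system is upper triangular with bounded entries. Each diagonal entry is $\lambda_i(x)$ plus $\dot x$ times a continuous function of $x$, and the second part has bounded integral. So each entry of the propagator is a sum of iterated integrals of at most $kL$ diagonal propagators, taken over consecutive intervals. It is therefore at most

$$C(1+t-s)^{kL}\exp\big(\Lambda(t-s)/8+Ct/\omega\big).$$

This implies the claim. ∎

### A.3 The Instance

**Proof of Lemma 9.** We have $\|\sum_aB_a'^2\|^{1/2}\le3+o(1)$. Hence

$$\|\nu\|\le2\Lambda^2+4/\sqrt k=6\Lambda^2\le\Lambda/4.$$

Let $b=\|\sum_aB_a^2\|^{1/2}$. Since $\sum_a\operatorname{tr}(E_a)^2=kL$,

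$$b\le\frac{4+6\Lambda^2\sqrt{kL}}{\Lambda k}\lesssim\delta^{10},\qquad b\sqrt r\lesssim\delta,\qquad kb^2\lesssim\delta^4.\tag{9}$$

The second term of (5) is at most $kb^2\|N_Y\|_F^2$ in absolute value. The fourth is at most $3\sqrt{k/k_0}\,\|N_Y\|_F\|N_Z\|_F$, and the fifth is $o(1)\|N_Y\|_F^2$. So for $N$ of any rank, the last four terms total $\lesssim\delta(\|N_Y\|_F^2+\|N_Z\|_F^2)$ in absolute value. The first term is at least $\|N_Y\|_F^2+\|N_Z\|_F^2$, so $\mathcal H$ is PSD.

If $\operatorname{rank}N\le4r$, then $\|\mathcal B(N)\|_F\le b\|N\|_*\le2b\sqrt r\|N\|_F$. This gives RIP. ∎

RIP also bounds the derivatives of $f$ on bounded sets, independently of $d$.

**Proof of Lemma 10.** Let $A=0\oplus\Lambda I\oplus2I\oplus0$. On $\{X=0\}$, up to an additive constant,

$$4f=\|UU^\top-A\|_F^2+\mathcal E+\delta\|\Pi(YY^\top)\|_F^2+\frac{(\|Z\|_F^2-2k_0)\langle J,YY^\top\rangle}{k_0}+\mathcal D.\tag{10}$$

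Here

$$\mathcal E=\sum_a\big[(\operatorname{tr}Y^\top B_aY)^2-k\|Y^\top B_aY\|_F^2\big],$$

and $\mathcal D$ is the last term of (5) plus $8\langle\hat\Psi,YY^\top\rangle$.

*Invariance.* On $\mathcal M$, the first four terms of (10) have zero gradient. For $\mathcal E$ this follows from $YY^\top B_aY=\Lambda(v^\top B_av)Y$. In the fourth term both factors vanish. The gradient of $\mathcal D/4$ is

$$\Big(4\sum_l\epsilon_l(v^\top C_lv)C_lv-4\Psi v\Big)\otimes Q.$$

The component along $v$ cancels, and what remains is the tangent vector $\nabla\Psi$. So $\mathcal M$ is invariant, and $\dot p=-\nabla\Psi$ on it.

*Normal curvature.* Rotate the columns so that $Q=(\sqrt\Lambda I\mid0)$ and $Z=(0\mid\sqrt2I)$. Let $H=(H_1\mid H_2)$ be normal to $\mathcal M$, with zero $X$ rows. Let $H^\flat$ be the part of $H_1$ in $v^\perp\otimes\mathbb R^k$, and let $H^\sharp$ be the rest of $H$. We bound the contribution of each term of (10) to $\nabla^2f[H,H]$.

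Normality to rotations makes $U^\top H$ symmetric. So the first term contributes at least

$$\|HU^\top\|_F^2-\langle A-UU^\top,HH^\top\rangle\ge\Lambda\|H^\sharp\|_F^2+\|H_2\|_F^2.$$

For the third term, the variation of $YY^\top$ caused by $H^\flat$ has squared norm $2\Lambda\|H^\flat\|_F^2$. We claim that $\Pi$ retains at least half of it. Only the component of $H^\flat$ of the form $\xi\otimes I_k$ contributes to the projection onto $\ker\Pi$. Every $v(p)\otimes v(p)$ is fixed by the symmetrizer $\mathsf S$ over the $2n_j$ copies of each sphere. It thus suffices to show

$$\|\mathsf S(v\otimes\xi)\|^2\le\tfrac14\|\xi\|^2.$$

We may first symmetrize $\xi$ over the $n_j$ copies of each sphere. Decompose it by the numbers $l_j$ of factors lying in $p_j^\perp$. Components with $\sum_jl_j\le1$ vanish, because $\xi$ is orthogonal to $v$ and to the tangent space. The other components stay mutually orthogonal under $\xi\mapsto\mathsf S(v\otimes\xi)$. Their squared norms are multiplied by

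$$\prod_j\binom{n_j}{l_j}\Big/\binom{2n_j}{l_j}\le2^{-\sum_jl_j}\le\frac14.$$

This proves the claim. The variation caused by $H^\sharp$ has norm at most $2\sqrt\Lambda\|H^\sharp\|_F$. So the third term contributes at least

$$\tfrac14\delta\Lambda\|H^\flat\|_F^2-2\delta\Lambda\|H^\sharp\|_F^2.$$

The remaining terms are small in absolute value:

- $\mathcal E$ contributes $\lesssim kb^2\Lambda\|H\|_F^2$, since $Y$ has rank $k$ and norm $\sqrt\Lambda$.
- The fourth term contributes $\lesssim\delta\sqrt\Lambda\|H_2\|_F\|H\|_F$. This is absorbed by $\|H_2\|_F^2$ at a cost $\lesssim\delta^2\Lambda\|H\|_F^2$.
- $\mathcal D$ contributes $o(1)\|H\|_F^2$.

For small $\delta$ we conclude that $\nabla^2f[H,H]\ge4c\|H\|_F^2$.

*Dynamics.* The objective is even in $X$, so $X$ changes the velocity of $(Y,Z,D)$ by $O(\|X\|_F^2)$. Let $H$ be the displacement from a nearest point of $\mathcal M$. The gradient at that point is orthogonal to $H$. Taylor expansion gives

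$$\varrho\dot\varrho\le-(4c-C\varrho)\varrho^2+C\varrho\|X\|_F^2,$$

which is the first claim.

Define $p_j(U)$ as the top unit eigenvector of the partial trace of $YY^\top$ onto one copy of sphere $j$, with signs chosen continuously. On $\mathcal M$ this partial trace is $\Lambda k\,p_jp_j^\top$. Partial traces do not increase the nuclear norm, so the first two derivatives of $p(U)$ are bounded independently of $d$. Comparison with the nearest point of $\mathcal M$ gives the equation for $p$.

Finally, (5) gives exactly $\dot X=(E+\mathcal B(UU^\top))X-XU^\top U$. Substituting (4) and $\dot x=-\langle\nabla x,\nabla\Psi\rangle+O(e)$ gives the last claim. ∎

### A.4 The Random Start

**Proof of Lemma 11.** Write the flow as $\dot U=GU$, where $G=\mathcal H(M^\star-UU^\top)$. The *frozen* instance is the one built with $\Psi=0$ and $\beta=2-\Lambda$. On bounded sets its vector field differs from the true one by $o(1)$.

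Call a state *good* if $X=0$, $D=0$,

$$Y=y\otimes Q,\qquad y=\cos\chi\,v_0+\sin\chi\,v_*,\qquad|\chi|\le\pi/4,$$

and the square matrix $P=\binom QZ$ is invertible.

*Step 1: from a good state, the frozen flow converges to a point of $\mathcal M$ with $p=p^0$.*

Put $q=\|Q\|_F^2/k$ and $\phi=1-\|Z\|_F^2/(2k_0)$. In the frozen instance each $B_a$ is a function of $\mathsf N$, so it is a scalar on $\operatorname{span}(v_0,v_*)$. Also

$$\Pi(YY^\top)=YY^\top-q\cos^2\chi\;v_0v_0^\top\otimes I.$$

Hence the form of a good state is preserved, by dynamics that do not depend on $d$:

$$\dot\chi=\beta\phi\cos2\chi-\delta q\cos^3\chi\sin\chi,\qquad\dot P=G_\square P.\tag{11}$$

Here $G_\square$ is the compression of $G$ to the sum of $y\otimes\mathbb R^k$ and the $Z$ block. These equations preserve $|\chi|\le\pi/4$ and the invertibility of $P$.

By Fact B the trajectory converges to a critical point. The matrix $G_\square$ also converges. This is clear if $Q$ has a nonzero limit. Otherwise $G_\square$ depends asymptotically on $\chi$ only through $\phi\sin2\chi$, and (11) forces $\chi$ to converge unless $\phi\to0$. In that last case, fix any limit point of $\chi$.

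The propagator $P(t)P(s)^{-1}$ is bounded in $t$ for each $s$. A positive eigenvalue of the limit of $G_\square$ would give an invariant expanding cone at late times. So in the limit, $G_\square\preceq0$ and $G_\square P=0$.

These are the optimality conditions for minimizing the loss over PSD matrices supported on this $r$-dimensional subspace. By RIP the minimizer is unique. The loss is invariant under $O(k)\times O(k_0)$, so the limit has $PP^\top=qI\oplus zI$. The two diagonal blocks of $G_\square$ are then the scalars

$$\Lambda-q-\delta q(1-\cos^4\chi)+\beta\phi\sin2\chi\qquad\text{and}\qquad2\phi-\frac{\beta kq\sin2\chi}{2k_0}.$$

If $z=0$, then $\phi=1$ and $q\le3$, so the second scalar is positive, which is impossible. Thus $z>0$ and $\phi=\beta kq\sin2\chi/(4k_0)$. If $q=0$, the first scalar equals $\Lambda>0$, which is also impossible. So $q>0$, and $\dot\chi=0$ reads

$$\sin2\chi\,\Big(\frac{\beta^2k}{4k_0}\cos2\chi-\frac\delta2\cos^2\chi\Big)=0.$$

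The bracket is negative because $k/k_0\lesssim\delta^2$. Hence $\chi=0$, $z=2$ and $q=\Lambda$, as required.

*Step 2: the random start approaches a small good state.*

Let $\tilde G=G+UU^\top$, and let $U_\circ$ denote the rows $(X,Y,Z)$. The matrix $\tilde G$ is block diagonal, vanishes on the $D$ block, and equals $G_0+O(\|U_\circ\|_F^2)$, where

$$G_0=E\oplus(h+J)\oplus2I\oplus0.$$

The top eigenvalue of $G_0$ is 2, with multiplicity exactly $r$. The other eigenvalues in the $Y$ block are at most $1/2$.

Factor $U=\tilde US$, where $\dot S=-SU^\top U$ and $S(0)=I$. Differentiation gives

$$\dot{\tilde U}=\tilde G\tilde U,\qquad(SS^\top)^{-1}=I+2\int_0^t\tilde U^\top\tilde U.\tag{12}$$

Let $\xi$ be the projection of $U(0)/\alpha$ onto the top eigenspace. With probability at least $0.99$:

- the singular values of $\xi$ lie in $[1/C,C]$;
- $\|U_\circ(0)\|_F\le\alpha d^{0.26}$ and $\|X(0)\|_F\le C\alpha$;
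- $D(0)^\top D(0)=\alpha^2d\,(I+o(1))$.

On this event define

$$a(t)=\sqrt{1+2t\alpha^2d},\qquad s(t)=\alpha e^{2t}/a(t),\qquad w(t)=1+d^{0.26}e^{-3t/2}.$$

Fix a small constant $s_1$, and let $t_1$ solve $s(t_1)=s_1$. Then $t_1\ge\frac14\log d+\frac12\log s_1$. Since $(\log s)^{\cdot}\ge1$ and $s^2\le e^{4t}/d$,

$$\int_0^{t_1}s^2w^3\,dt\lesssim s_1^2+d^{-0.22}.\tag{13}$$

Consider $\hat U=\tilde U_\circ/(\alpha e^{2t})$. With $\tilde G$ replaced by $G_0$, it would equal $\xi+O(e^{-t}+d^{0.26}e^{-3t/2})$. As long as $\|\hat U\|_F\le Cw$, equation (12) gives $\|U_\circ\|_F\le Csw$. By Duhamel's formula and (13), the nonlinear correction to $\hat U$ is then $O(s_1^2)+o(1)$. For small $s_1$ this maintains the bound on $\hat U$ up to $t_1$.

By (12) and (13), the singular values of $aS$ are $1+O(s_1^2)+o(1)$. Therefore

$$U_\circ(t_1)=s_1\xi R+O(s_1^3)+o(1)$$

for an orthogonal matrix $R$, and $\|D(t_1)\|_F^2=O(1/t_1)=o(1)$. For $t\le t_1$ we also have

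$$\|X\|_F\le C\alpha e^t/a\le C\sqrt\alpha\le Cd^{-1/4}.$$

The top eigenvector of $h+J$ is $(v_0+v_*)/\sqrt2+o(1)$. So $U(t_1)$ is within $O(s_1^3)+o(1)$ of a good state $U_1$ with $\chi=\pi/4$ and singular values in $[s_1/C,Cs_1]$.

*Step 3: comparison.*

Fix a small $s_0$ depending only on $r$, and take $s_1<s_0$. Run the true flow from $U(t_1)$ and the frozen flow from $U_1$, both for time $\frac12\log(s_0/s_1)$. Both have norm $O(s_1e^{2t})$, where the Jacobian of the vector field is $\preceq(2+O(s_1^2e^{4t}))I$. At the end they therefore differ by $O(s_1^2)+o(1)$.

The frozen state is then $(s_0/s_1)U_1+O(s_0^3)$. It lies in a compact set of good states that does not depend on $s_1$, $d$ or $\alpha$. By Step 1 and compactness, the frozen flow from this set comes within $\varepsilon/2$ of $\mathcal M\cap\{p=p^0\}$ within a time depending only on $r$ and $\varepsilon$.

Choose $s_1$ small and then $d$ large. Grönwall's inequality keeps the true flow within $\varepsilon/2$ of the frozen flow for that time. The time elapsed since $t_1$ is bounded independently of $d$ and $\alpha$, and $\|\dot X\|_F\le C\|X\|_F$. Hence $\|X\|_F\le d^{-1/5}$ throughout. ∎
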